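# Sharp Limits of Bounding Matrix Ellipsoids for Data-Driven Control under Block-Wise Process Noise Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise bounds on successive portions of a data set form a Minkowski sum of matrix ellipsoids, and controllers are commonly designed after enclosing this sum in one matrix ellipsoid. We determine what this step costs as the data length grows. The setting is quadratic stabilization of an $n$-state plant whose process noise is bounded separately on each of $N$ blocks of $q$ samples. If the plant has more than $q$ unstable modes and the input amplitude is below a positive threshold, then no enclosing matrix ellipsoid yields a controller, for any amount of data. The number $q$ is sharp, and we compute the threshold exactly for integrators. We also find the optimal convergence rates for bounded exciting regressors and noise whose conditional density is bounded above and below. The best matrix ellipsoid leaves a parameter uncertainty of order $1$ if $q<n$, and of order $N^{-1/(n(n+1))}$ if $q\ge n$. The best nonconvex quadratic matrix inequality gives $N^{-2/(n+1)}$ up to a logarithm, the best ordinary ellipsoid gives $N^{-1/2}$, and the Minkowski sum itself gives $N^{-1}$. A system of linear matrix inequalities of size linear in $N$ attains the last rate.

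## I. INTRODUCTION

In data-driven control, one seeks a controller for all systems that explain the measurements. If the noise sequence lies in a single matrix ellipsoid, the matrix S-lemma converts this task into a linear matrix inequality (LMI) without loss [1], [2]. In practice, a bound is often known for each sample or each short experiment. The noise set is then a Minkowski sum of matrix ellipsoids [3], with a number of summands proportional to the data length.

The standard remedy is to enclose the sum in one matrix ellipsoid. The S-procedure with one multiplier per sample [6] does this implicitly, as do the convex-hull multipliers of [7]. Kaminaga and Sasahara optimize the enclosing ellipsoid together with the controller [3]. In [4] they parameterize a family of enclosing ellipsoids so that long data sets can be handled, and in [5] they minimize the volume over this family globally.

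This raises the question of what a long data set contributes once the sum has been enclosed. Under a tight noise bound, the exact set of consistent systems shrinks to the true plant [9], [10]. A fixed energy bound need not give a shrinking set [6]. One may hope that an ellipsoid chosen after seeing the data recovers the convergence.

We show that in general it does not, even if its center and shape are chosen with unlimited computation. We consider quadratic stabilization under process noise that is bounded on blocks of $q$ samples, so $q=1$ is the instantaneous bound. There are three results.

1. With inputs of small amplitude, a bounding matrix ellipsoid can handle at most $q$ unstable modes, and this number is attained (Theorem 5). For $n\ge q$ parallel integrators, we find the exact input gain required (Theorem 6). The impossibility statements hold for every noise realization and every data length.
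2. Under a stochastic assumption on the noise and regressors, we find the optimal convergence exponent for three classes of outer approximations (Theorem 7). This separates the loss caused by convexity from the loss caused by the matrix structure.
3. For any Minkowski-sum process noise model with full-rank regressors, we give LMIs that avoid the enclosure (Theorem 10). In the block-wise model with rich data, they eventually stabilize every stabilizable plant (Corollary 11).

Several ingredients have earlier sources. The rate $N^{-1}$ for the exact set is known for per-sample bounds, up to logarithms [10], and our upper bounds use a similar covering argument. Keeping only the linear part of a bounded random function, as in Lemma 4, is the idea behind the $\pi/2$ theorem [11]. The LMIs in the third result are an instance of the matricial relaxation [12], [13], whose conservatism has been bounded by averaging arguments in [12], [14]. The main contributions are the first two results.

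Section II collects preliminaries, and Section III states the problem. Sections IV, V, and VI prove the three results in order. Section VII concludes.

### Notation

The symbol $\|\cdot\|$ is the Euclidean or spectral norm. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$. We write $\|x\|_P^2=x^\top Px$. The set $\mathbb S^n$ consists of the symmetric $n\times n$ matrices, and $\mathcal B$ is the spectral-norm unit ball of the size given by the context. Standard basis vectors are $e_i$, and $Z^\dagger$ is the pseudoinverse of $Z$.

## II. PRELIMINARIES

### A. Matrix Ellipsoids

We identify $\Pi\in\mathbb S^{n+l}$ with the quadratic form
$$\pi(x,\xi)=x^\top\Pi_{11}x+2x^\top\Pi_{12}\xi+\xi^\top\Pi_{22}\xi,$$
and likewise $\Omega$ with $\omega$. The associated quadratic matrix inequality (QMI) has the solution set
$$\mathcal Z(\pi)=\{W\in\mathbb R^{l\times n}\mid \pi(x,Wx)\ge0\ \text{ for all }x\}.$$
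The set $\mathcal Z^+(\pi)$ is defined by strict inequality for all $x\neq0$.

We call $\mathcal Z(\pi)$ a *matrix ellipsoid* if $\Pi_{22}\preceq0$. This includes the sets
$$\mathcal E(C,Q,R)=\{W\mid (W-C)^\top Q^{-1}(W-C)\preceq R\},\qquad Q,R\succ0,$$
of [4], as well as degenerate ones. The following matrix S-lemma does not require $\Pi_{22}\preceq 0$.

**Proposition 1** ([3, Theorem 3.6]). *Suppose that $\mathcal Z(\pi)\ne\emptyset$, $\Omega_{22}\preceq0$, and $\ker\Omega_{22}\subseteq\ker\Omega_{12}$. Then $\mathcal Z(\pi)\subseteq\mathcal Z^+(\omega)$ if and only if there are $\tau\ge0$ and $\beta>0$ such that $\omega(x,y)\ge\tau\pi(x,y)+\beta\|x\|^2$ for all $(x,y)$.*

### B. Data-Driven Control with Outer Approximations

Consider the plant $x_+=A^*x+B^*u+w$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, and let $d=n+m$. Stack $T$ samples of $x_+,x,u,w$ as the rows of $Y,X,U,W^*$. With $Z=[X\ \ U]$ and $\theta^*=[A^*\ \ B^*]^\top$, we have
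$$Y=Z\theta^*+W^*.$$
For a set $\mathcal O$ containing $W^*$, define the consistent set and its radius by
$$\Sigma(\mathcal O)=\{\theta=[A\ \ B]^\top\mid Y-Z\theta\in\mathcal O\},\qquad r(\mathcal O)=\sup_{\theta\in\Sigma(\mathcal O)}\|\theta-\theta^*\|.$$
The data are *informative for $\mathcal O$* if there are $P\succ0$ and $K$ such that
$$P-(A+BK)P(A+BK)^\top\succ0 \tag{1}$$
on $\Sigma(\mathcal O)$. Equivalently, $\Sigma(\mathcal O)\subseteq\mathcal Z^+(\omega)$ for
$$\omega(x,y)=\|x\|_P^2-\|[I\ \ K^\top]y\|_P^2. \tag{2}$$
This form satisfies the hypotheses of Proposition 1.

**Corollary 2.** *Let $\mathcal O=\mathcal Z(\pi)$ contain $W^*$, and let $\Sigma(\mathcal O)\subseteq\mathcal Z^+(\omega)$ with $\omega$ as in Proposition 1. For every square-integrable random pair $(x,y)$ with $\mathbb E\|x\|^2>0$,*
$$\mathbb E\,\pi(x,Yx-Zy)\ge0\quad\Longrightarrow\quad\mathbb E\,\omega(x,y)>0.$$

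*Proof.* The set $\Sigma(\mathcal O)$ contains $\theta^*$ and is the solution set of the form $\pi(x,Yx-Zy)$. Apply Proposition 1 and take expectations. ∎

## III. PROBLEM FORMULATION

Let $T=Nq$. A subscript $k$ on a data or noise matrix denotes its $k$th block of $q$ rows. The prior knowledge is
$$W^*\in\mathcal T=\{W\mid W_k\in\mathcal W\text{ for all }k\}=\bigoplus_{k=1}^N(e_k\otimes I_q)\,\mathcal W. \tag{3}$$
Unless stated otherwise, $\mathcal W=\mathcal B=\mathcal E(0,I_q,I_n)$. Bounds $W_k^*\in\mathcal E(C_k,Q_k,R)$ reduce to this case by subtracting $C_k$, multiplying block $k$ by $Q_k^{-1/2}$, and changing the state coordinates.

We compare four classes of sets $\mathcal O\supseteq\mathcal T$:

- $\mathsf M$: matrix ellipsoids.
- $\mathsf Q$: solution sets of arbitrary, possibly nonconvex, QMIs.
- $\mathsf V$: ordinary ellipsoids $\{W\mid f(W)\ge0\}$, where $f$ is a concave polynomial of degree at most two. Frobenius-norm bounds, studied in [8], are examples.
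- $\mathsf T$: the set $\mathcal T$ alone.

The set $\mathcal O$ may depend on the data and even on the plant. For a class $\mathsf C$, put $r_{\mathsf C}=\inf_{\mathcal O\in\mathsf C}r(\mathcal O)$.

For (3), the parameterized family of [4], with zero weights allowed, is
$$\mathcal O_\alpha=\Big\{W\ \Big|\ \sum_k\alpha_k(I-W_k^\top W_k)\succeq0\Big\}\in\mathsf M,\qquad\alpha\ge0. \tag{4}$$
Degeneracy does not affect informativity. By Proposition 1, one may add a small multiple of $N\|x\|^2-\|\xi\|^2$ to $\pi$. Moreover, the forms that define members of $\mathsf M$ make up a convex cone. Our negative results therefore also cover an S-procedure that combines any number of them.

We use two models of long experiments. An infinite sequence of blocks $(X_k,U_k,W_k^*)$ is a *rich experiment with input bound $\bar u>0$* if it forms a dense subset of $\mathbb R^{q\times n}\times\bar u\mathcal B\times\mathcal B$. Independent Gaussian states, uniform inputs, and uniform noise give such a sequence almost surely. A property holds *eventually* if it holds for the first $N$ blocks for all large $N$.

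For convergence rates, we use the following model, in which $\mathcal F_k$ is generated by $(Z_j,W_j^*)_{j\le k}$.

**Assumption 3.** There are constants $\bar z,\sigma>0$ and $b\ge1$ such that:

- (a) $\|Z_k\|\le\bar z$ for all $k$, and $\mathbb E[Z_k^\top Z_k\mid\mathcal F_{k-2}]\succeq\sigma^2I$ for $k\ge2$.
- (b) Given $\mathcal F_{k-1}$ and $Z_k$, the block $W_k^*$ has a density between $1/b$ and $b$ with respect to the uniform distribution on $\mathcal B$.

This covers independent bounded regressors. For $q=1$, it also covers a bounded trajectory whose input contains an independent dither of full covariance. For $q>1$, condition (b) excludes blocks made of consecutive samples of one trajectory.

## IV. LIMITS OF BOUNDING MATRIX ELLIPSOIDS

### A. Implicit Enlargement of the Noise Set

A matrix ellipsoid containing $\mathcal T$ must satisfy its QMI on average over a larger set.

**Lemma 4.** *Let $\mathcal W$ be compact and convex, with support function $h$, and let $\mathcal Z(\pi)\in\mathsf M$. Let $x$ be a square-integrable random vector, and put $\Xi=\mathbb E\,xx^\top$. If*
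$$\langle\Gamma\Xi,W_k\rangle\le\mathbb E\,h(\Gamma xx^\top)\quad\text{for all }\Gamma\in\mathbb R^{q\times n}\text{ and all }k, \tag{5}$$
*then $\mathbb E\,\pi(x,Wx)\ge0$.*

*Proof.* Consider the matrices $\mathbb E[S(x)xx^\top]$, where $S$ ranges over measurable maps into $\mathcal W$. They form a convex set, which is compact by weak-* compactness. Pointwise maximization shows that its support function is the right-hand side of (5). Hence there are maps $S_k$ into $\mathcal W$ with $\mathbb E[S_k(x)xx^\top]=W_k\Xi$.

Stack these maps into $\tilde W(x)\in\mathcal T$, and put $\zeta=(\tilde W(x)-W)x$. Since $\mathbb E\,\zeta x^\top=0$, the cross terms vanish and
$$0\le\mathbb E\,\pi(x,\tilde W(x)x)=\mathbb E\,\pi(x,Wx)+\mathbb E\,\zeta^\top\Pi_{22}\zeta.$$
The last term is nonpositive. ∎

Suppose that $\mathcal W=\mathcal B$ and that $x$ is uniform on the unit sphere. Then (5) reads
$$\langle\Gamma,W_k\rangle\le\kappa(g):=n\,\mathbb E\Big(\sum_{i=1}^ng_i^2x_i^2\Big)^{1/2}, \tag{6}$$
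where $g_1\ge\dots\ge g_n\ge0$ are the singular values of $\Gamma$, padded with zeros.

### B. Number of Unstable Modes

Let $n_u$ be the number of eigenvalues of $A^*$ of modulus greater than one, counted with multiplicity.

**Theorem 5.**

*(a) Let $n_u>q$, and let $\mathcal W$ be any compact convex set with nonempty interior. There is $\bar u>0$, depending only on the plant and $\mathcal W$, with the following property. No data with $\max_k\|U_k\|\le\bar u$, of any length, are informative for any $\mathcal O\in\mathsf M$.*

*(b) Let $n_u\le q$ and $\mathcal W=\mathcal B$. Suppose that the plant is stabilizable and that $A^*$ has no eigenvalue on the unit circle. In every rich experiment, with any input bound $\bar u>0$, the data are eventually informative for some $\mathcal O_\alpha$.*

In particular, two unstable modes suffice for failure under instantaneous or element-wise bounds. Part (a) places no restriction on the states or on how the inputs are selected.

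*Proof.* (a) Let $\mathcal V$ be the unstable invariant subspace of $A^{*\top}$. The inverse of $A^{*\top}|_{\mathcal V}$ is Schur stable. Its Lyapunov equation gives $\Xi\succeq0$ with range $\mathcal V$ and
$$A^{*\top}\Xi A^*\succeq\Xi.$$
Let $x$ be a centered Gaussian vector with covariance $\Xi$. In (5), it suffices to consider $\Gamma$ with rows in $\mathcal V$ and $\|\Gamma\|_F=1$. We claim that, for such $\Gamma$,
$$\Delta(\Gamma):=\mathbb E\,h(\Gamma xx^\top)-h(\Gamma\Xi)>0.$$

Let $S_0\in\mathcal W$ attain $h(\Gamma\Xi)$. Then $\Delta(\Gamma)$ is the expectation of the continuous nonnegative function $h(\Gamma xx^\top)-\langle\Gamma xx^\top,S_0\rangle$. If $\Delta(\Gamma)=0$, then $S_0$ maximizes $\langle\Gamma vv^\top,\cdot\rangle$ over $\mathcal W$ for every $v\in\mathcal V$.

Since $\dim\mathcal V>q$, there is a nonzero $v_0\in\mathcal V\cap\ker\Gamma$. Take $v_1\in\mathcal V$ with $\Gamma v_1\ne0$. For $v=v_0+tv_1$,
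$$|t|^{-1}\Gamma vv^\top\to\pm\Gamma v_1v_0^\top\qquad\text{as }t\to0^\pm.$$
Thus $S_0$ both maximizes and minimizes a nonzero linear function on $\mathcal W$. This is impossible because $\mathcal W$ has an interior point, so the claim holds. By compactness, $\Delta(\Gamma)\ge\Delta_0>0$.

Choose $\bar u>0$ with $\bar u\|B^{*\top}\Xi\|_F\le\Delta_0$. Then $W=W^*+UB^{*\top}$ satisfies (5), since
$$\langle\Gamma\Xi,W_k\rangle\le h(\Gamma\Xi)+\|U_kB^{*\top}\Xi\|_F.$$
For $y=(A^{*\top}x,0)$, we have $Yx-Zy=Wx$. If the data were informative, Lemma 4 and Corollary 2 would give
$$0<\mathbb E\,\omega(x,y)=\operatorname{tr}\big(P(\Xi-A^{*\top}\Xi A^*)\big)\le0,$$
a contradiction.

(b) Let $[V\ \ V_\perp]$ be orthogonal, with the columns of $V$ spanning $\mathcal V$. Then $V^\top A^*=A_uV^\top$ for some $A_u$, and $V_\perp^\top A^*V_\perp$ is Schur stable. By stabilizability, choose $K_u$ such that $A_u+V^\top B^*K_u$ is Schur stable. Set $K=K_uV^\top$.

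Since $n_u\le q$, there is $S_0\in\mathcal B$ with $S_0^\top S_0=VV^\top$. Consider $2d$ ideal blocks, indexed by $j\le d$ and a sign. Their noise is $\pm S_0$. Their regressor is $\rho e_1e_j^\top$ for $j\le n$ and $\bar ue_1e_j^\top$ for $j>n$. With equal weights in (4), a system $\theta=\theta^*-D$ is consistent exactly when
$$VV^\top+d^{-1}D^\top\operatorname{diag}(\rho^2I_n,\bar u^2I_m)D\preceq I. \tag{7}$$
This forces $DV=0$, $\|A-A^*\|\le\sqrt d/\rho$, and $\|B-B^*\|\le\sqrt d/\bar u$. In the basis $[V\ \ V_\perp]$, we therefore have
$$A+BK=\begin{bmatrix}A_u+V^\top B^*K_u&0\\ *&V_\perp^\top AV_\perp\end{bmatrix},$$
with a bounded lower-left block. For large $\rho$, the diagonal blocks admit common Lyapunov matrices $P_1$ and $P_2$ with a uniform margin. Then $P=\operatorname{diag}(\epsilon P_1,P_2)$ satisfies (1) on the compact set (7) for small $\epsilon>0$.

The same $(P,K)$ works for all blocks sufficiently near the ideal ones. Otherwise, there would be blocks converging to the ideal ones and corresponding consistent systems violating (1). These systems are bounded because the stacked ideal regressors have full column rank. A limit point would satisfy (7) and violate (1). Finally, a rich experiment contains blocks arbitrarily near each ideal block. ∎

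### C. Exact Input Threshold

For $q\le n$ and $x$ uniform on the unit sphere of $\mathbb R^n$, define
$$\lambda_{n,q}=\frac nq\,\mathbb E\,(x_1^2+\dots+x_q^2)^{1/2}.$$
We have $\lambda_{n,n}=1$, and $\lambda_{n,q}>1$ for $q<n$. The number $\lambda_{n,1}$ is the projection constant of Euclidean $n$-space (see [15]). It equals $4/\pi$ for $n=2$ and $3/2$ for $n=3$, and it grows like $\sqrt{2n/\pi}$.

**Theorem 6.** *Let $q\le n$, $A^*=I_n$, $B^*=\gamma I_n$ with $\gamma>0$, and $\|U_k\|\le1$ for all $k$.*

*(a) If $\gamma\le\lambda_{n,q}-1$, then no data are informative for any $\mathcal O\in\mathsf M$.*

*(b) If $\gamma>\lambda_{n,q}-1$, then every rich experiment with input bound $1$ is eventually informative for some $\mathcal O\in\mathsf M$.*

*For the family (4), the same statements hold with $\sqrt{n/q}$ in place of $\lambda_{n,q}$.*

*Proof.* (a) The function $\kappa(g_1,\dots,g_q,0,\dots,0)$ is convex, symmetric, and positively homogeneous. Averaging over permutations gives $\kappa(g)\ge\lambda_{n,q}\|\Gamma\|_*$. The blocks of $W=W^*+\gamma U$ have norm at most $1+\gamma\le\lambda_{n,q}$, so they satisfy (6). Hence $\mathbb E\,\pi(x,Wx)\ge0$.

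For $y=(x,0)$, we have $Yx-Zy=Wx$, and the form (2) vanishes. Corollary 2 therefore excludes informativity. For (4), the same argument applies when $q(1+\gamma)^2\le n$, because
$$\mathbb E\,\pi(x,Wx)=\sum_k\alpha_k\big(1-\|W_k\|_F^2/n\big)\ge0.$$

(b) Let $S$ be uniformly distributed on the $q\times n$ matrices with orthonormal rows. Then $\frac nq\mathbb E\,S^\top S=I$, and $\frac nq\mathbb E\|Sv\|=\lambda_{n,q}$ for every unit vector $v$.

Approximate this distribution by finitely many points $S_j$ with weights $p_j$. By richness, choose distinct blocks $k_j$ near $((1+\gamma)S_j,-S_j,-S_j)$. For a data or noise matrix $M$, write $\bar M=\frac nq\sum_jp_jS_j^\top M_{k_j}$. Put
$$\chi=\max_{\|v\|=1}\frac nq\sum_jp_j\|S_jv\|,\qquad\mathcal O=\{W\mid\|\bar W\|\le\chi\}.$$
Then $\mathcal O$ is a matrix ellipsoid containing $\mathcal T$. As the approximations improve, $\bar X\to(1+\gamma)I$, $\bar Y\to0$, and $\chi\to\lambda_{n,q}$.

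Set $K^\top=\bar X^{-1}\bar U$. Every consistent system satisfies $\|\bar Y-\bar X(A+BK)^\top\|\le\chi$. Consequently,
$$\|A+BK\|\le\|\bar X^{-1}\|(\chi+\|\bar Y\|)\to\frac{\lambda_{n,q}}{1+\gamma}<1,$$
and (1) holds with $P=I$ once the approximations are close enough.

For (4), take $\alpha_{k_j}=p_j$ and set the other weights to zero. On $\mathcal O_\alpha$, the Cauchy–Schwarz inequality gives
$$\|\bar W\|\le\frac nq\Big\|\sum_jp_jS_j^\top S_j\Big\|^{1/2}\to\sqrt{n/q}.$$
The same gain completes the proof. ∎

Thus, under instantaneous bounds, the input must move these integrators by order $\sqrt n$ times the noise bound. Additional samples cannot replace this amplitude.

## V. OPTIMAL CONVERGENCE RATES

We now compare all four classes. Define $\varepsilon_{\mathsf C}$ and $N_{\mathsf C}$ by the following table.

| Class $\mathsf C$ | Radius $\varepsilon_{\mathsf C}(N)$ | Number of blocks $N_{\mathsf C}(\gamma)$ |
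|---|---|---|
| $\mathsf M$, $q<n$ | $1$ | $\infty$ |
| $\mathsf M$, $q\ge n$ | $N^{-1/(n(n+1))}$ | $\gamma^{-n(n+1)}$ |
| $\mathsf Q$ | $N^{-2/(n+1)}$ | $\gamma^{-(n+1)/2}$ |
| $\mathsf V$ | $N^{-1/2}$ | $\gamma^{-2}$ |
| $\mathsf T$ | $N^{-1}$ | $\gamma^{-1}$ |

**Theorem 7.** *Let Assumption 3 hold, and let $\eta\in(0,1)$. There are $c,C>0$, depending only on $q,n,m,\bar z,\sigma,b,\eta$, such that the following statements hold for each class.*

*(a) For each $N\ge C$, with probability at least $1-\eta$,*
$$c\,\varepsilon_{\mathsf C}(N)\le r_{\mathsf C}\le C\,\varepsilon_{\mathsf C}(N).$$
*For $\mathsf Q$, the upper bound has an additional factor $(\log N)^{2/(n+1)}$. For $\mathsf M$, it is attained within the family (4).*

*(b) Let $A^*=2I_n$ and $B^*=\gamma I_n$, with $0<\gamma\le c$. The probability that the data are informative for some $\mathcal O\in\mathsf C$ is at most $\eta$ if $N\le cN_{\mathsf C}(\gamma)$. It is at least $1-\eta$ if $N\ge CN_{\mathsf C}(\gamma)$, with an additional factor $\log(1/\gamma)$ for $\mathsf Q$.*

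We prepare a deterministic lower bound and a probabilistic covering lemma.

### A. Lower Bounds

With $x$ ranging over unit vectors, define
$$\delta_1=\min_k\min_x(1-\|W_k^*x\|),$$
$$\delta_2=\max_x\min_k(1-\|W_k^*x\|),$$
$$\delta_3=\min_k\max_x(1-\|W_k^*x\|).$$
The first is small when one block nearly reaches the noise bound in one direction. The second requires such a block for every direction. The third requires a single block to do so in all directions, and $\delta_3=1$ if $q<n$.

**Lemma 8.** *There is $c_n\in(0,1)$, depending only on $n$, with the following property. Put*
$$\ell_{\mathsf T}=\delta_1,\qquad\ell_{\mathsf V}=\sqrt{\delta_1},\qquad\ell_{\mathsf Q}=\delta_2,\qquad\ell_{\mathsf M}=\sqrt{c_n\delta_3}.$$
*For any data with $\|Z_k\|\le\bar z$ and any $\mathcal O\in\mathsf C$, we have $r(\mathcal O)\ge\ell_{\mathsf C}/\bar z$. If $A^*=2I$, $B^*=\gamma I$ with $\gamma>0$, and the data are informative for $\mathcal O$, then $2\gamma>\ell_{\mathsf C}/\bar z$.*

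*Proof.* We first reduce both claims to one task. For the first claim, take any $\rho>r(\mathcal O)$, any $J\in\mathbb R^{d\times n}$ with orthonormal columns, and
$$\omega(x,y)=\rho^2\|x\|^2-\|y-\theta^*x\|^2.$$
For the second, take $\rho=2\gamma$, $J=[0\ \ I]^\top$, and the form (2). In both cases, $\Sigma(\mathcal O)\subseteq\mathcal Z^+(\omega)$ and
$$\omega(x,\theta^*x+sJx)>0\quad\Longrightarrow\quad|s|<\rho. \tag{8}$$
This is immediate in the first case. In the second, $\|2x+(\gamma+s)K^\top x\|_P<\|x\|_P$ holds at $s$ and also at $0$. The triangle inequality gives $\gamma\|K^\top x\|_P>\|x\|_P$ and $|s|\,\|K^\top x\|_P<2\|x\|_P$, which proves (8).

Let $H=ZJ/\bar z$, so that $\pm H\in\mathcal T$. By (8) and Corollary 2, it suffices to find $t$ with $|t|=\ell_{\mathsf C}$ such that one of the following holds:

- $W^*+tH\in\mathcal O$;
- $\mathcal O=\mathcal Z(\pi)$ and $\pi(x,(W^*+tH)x)\ge0$ for some unit vector $x$.

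*Class $\mathsf T$.* Take $t=\delta_1$.

*Class $\mathsf Q$.* Take $t=\delta_2$ and a maximizing $x$ in its definition. Every block of $\xi=(W^*+tH)x$ has norm at most one. Hence $\xi x^\top\in\mathcal T$, and $\pi(x,\xi)\ge0$.

For the remaining classes, let $f$ be a concave quadratic polynomial with quadratic part $f_2$. Suppose that $W^*=(1-\delta)W'$ with $\delta\in[0,1]$, $f(W')\ge0$, and $f(\pm H)\ge0$. Concavity gives $f(W^*)\ge\delta f(0)$, so
$$\frac12\sum_\pm f(W^*\pm\sqrt\delta H)=f(W^*)+\delta f_2(H)\ge\frac\delta2\sum_\pm f(\pm H)\ge0. \tag{9}$$

*Class $\mathsf V$.* Apply (9) to the defining polynomial, with $\delta=\delta_1$.

*Class $\mathsf M$.* Jensen's inequality gives $\kappa(g)\ge\sum_ig_i$, with strict inequality unless all $g_i$ are equal. Hence $\sum_{i<n}g_i<\kappa(g)$ for $g\ne0$. By compactness, there is $c_n\in(0,1)$ such that $\sum_{i<n}g_i\le(1-c_n)\kappa(g)$.

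The $n$th singular value of each $W_k^*$ is at most $1-\delta_3$. Von Neumann's trace inequality gives
$$\langle\Gamma,W_k^*\rangle\le(1-\delta_3)\sum_{i\le n}g_i+\delta_3\sum_{i<n}g_i\le(1-c_n\delta_3)\kappa(g).$$
Thus $W'=W^*/(1-c_n\delta_3)$ satisfies (6). Take $f(W)=\mathbb E\,\pi(x,Wx)$, with $x$ uniform on the sphere. By Lemma 4, (9) applies with $\delta=c_n\delta_3$. Some sign and some unit vector $x$ then give the required inequality. ∎

### B. Upper Bounds

Put $c_0=\sigma/\sqrt{8qn}$.

**Lemma 9.** *Let Assumption 3 hold, and let $\mathcal A\subseteq\mathcal B$ have uniform probability $p>0$. Let $\Gamma:\mathcal A\to\mathbb R^{q\times l}$, $l\le n$, satisfy $\|\Gamma\|_F=1$. Suppose that, for $S$ uniform on $\mathcal A$, the law of $\Gamma(S)$ is invariant under left and right orthogonal multiplication. Write $\Gamma_k=\Gamma(W_k^*)$ whenever $W_k^*\in\mathcal A$. With probability at least*
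$$1-(1+2\bar z/c_0)^{nd}\exp\!\big(-2c_0^2\,p\lfloor N/2\rfloor/(b\bar z^2)\big), \tag{10}$$
*we have*
$$\max_{k:\,W_k^*\in\mathcal A}\langle\Gamma_k,Z_kD\rangle\ge c_0\|D\|_F\quad\text{for all }D\in\mathbb R^{d\times l}. \tag{11}$$
*In that event, there are probability weights $p_k$ on these indices such that, for all $D$,*
$$\sum_kp_k\langle\Gamma_k,Z_kD\rangle=0,\qquad\sum_kp_k\langle\Gamma_k,Z_kD\rangle^2\ge\frac{c_0^2}{nd}\|D\|_F^2. \tag{12}$$

*Proof.* Fix $D$ with $\|D\|_F=1$, and let $S$ be uniform on $\mathcal A$ and independent of the data. Given $\mathcal F_{k-2}$, the variable $\zeta=\langle\Gamma(S),Z_kD\rangle$ is symmetric and bounded by $\bar z$. Its second moment is at least $\sigma^2/(ql)\ge8c_0^2$. It follows that $\zeta\ge2c_0$ with conditional probability at least $2c_0^2/\bar z^2$.

By the lower density bound, the event
$$W_k^*\in\mathcal A,\qquad\langle\Gamma_k,Z_kD\rangle\ge2c_0$$
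has probability at least $2c_0^2p/(b\bar z^2)$ given $\mathcal F_{k-2}$. Iterate over the even indices $k$. Then take a union bound over a $c_0/\bar z$-net of the Frobenius unit sphere, of size at most $(1+2\bar z/c_0)^{nd}$. This proves (11) with the probability (10).

By (11), the convex hull of the matrices $Z_k^\top\Gamma_k$ contains the Frobenius ball of radius $c_0$. Write each of the $2dl$ matrices $\pm c_0e_ie_j^\top$ as a convex combination, and average the weights. The first part of (12) follows by symmetry, and the second by Jensen's inequality. ∎

*Proof of Theorem 7.* Proposition A in the Appendix and a union bound give, for $\delta\le1/2$,
$$\mathbb P(\delta_1\le\delta)\le CN\delta,\qquad\mathbb P(\delta_2\le\delta)\le CN\delta^{(n+1)/2},$$
$$\mathbb P(\delta_3\le\delta)\le CN\delta^{n(n+1)/2}\quad(q\ge n).$$
For $\delta_2$, it suffices to use one fixed unit vector. Together with Lemma 8, these estimates prove the lower bounds in (a) and the first statement of (b).

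For the upper bounds, write $D=\theta^*-\theta$. In each case below, the constant in $\delta$ is chosen large enough for the required probability, and $N$ is large enough that $\delta\le1/2$.

*Class $\mathsf T$.* Take $\delta=C/N$ and $\mathcal A=\{S\in\mathcal B\mid\|S\|\ge1-\delta\}$. Let $\Gamma(S)$ be the outer product of the leading left and right singular vectors, which is unique almost everywhere. A consistent system satisfies $\langle\Gamma_k,W_k^*+Z_kD\rangle\le1$. Hence (11) gives
$$r(\mathcal T)\le\delta/c_0. \tag{13}$$

*Class $\mathsf V$.* Use the same $\mathcal A$ and $\Gamma$. Put $a_k=\langle\Gamma_k,W_k^*\rangle$ and $\bar a=1$, and let $\mathcal O$ be defined by
$$\sum_k\frac{p_k}{a_k}\big(\bar a^2-\langle\Gamma_k,W_k\rangle^2\big)\ge0. \tag{14}$$
This set belongs to $\mathsf V$. Substitute $W=W^*+ZD$. The cross term vanishes by (12). Since $(1-\delta)\bar a\le a_k\le\bar a$, we obtain
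$$\|D\|_F^2\le4\bar a^2nd\,\delta/c_0^2. \tag{15}$$

*Class $\mathsf M$, $q\ge n$.* Take $\delta=CN^{-2/(n(n+1))}$. Let $\mathcal A$ consist of the blocks whose $n$ singular values are all at least $1-\delta$, and let $\Gamma(S)=S/\|S\|_F$. Put $a_k=\|W_k^*\|_F$, $\bar a=\sqrt n$, and $\alpha_k=p_k/a_k$. Taking the trace in (4) shows that (14) holds on $\mathcal O_\alpha$. Thus (15) applies again.

*Class $\mathsf M$, $q<n$.* Take $\alpha_k=p_k$, with the weights used for $\mathsf V$. Both $W^*$ and $W^*+ZD$ satisfy $\sum_kp_k\|W_k\|_F^2\le n$. Therefore $\sum_kp_k\|Z_kD\|_F^2\le4n$, and (12) bounds $D$ by a constant.

*Class $\mathsf Q$.* Take $\delta=C(\log N/N)^{2/(n+1)}$ and a $\delta$-net of the unit sphere with at most $(3/\delta)^n$ points. For each net point $x_0$, apply Lemma 9 with
$$\mathcal A=\{S\in\mathcal B\mid\|Sx_0\|\ge1-\delta\},\qquad\Gamma(S)=Sx_0/\|Sx_0\|.$$
By (10) and Proposition A, all these conclusions hold together with the required probability. In particular, $Z$ has full column rank.

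Suppose that $\|x\|=1$ and $\|W_k^*x+Z_kv\|\le1$ for all $k$. For the nearest net point, $\|W_k^*x_0+Z_kv\|\le1+\delta$. Hence (11) gives $\|v\|\le2\delta/c_0$. Define
$$\pi(x,\xi)=(3\delta/c_0)^2\|x\|^2-\|Z^\dagger(\xi-W^*x)\|^2+\tau\|(I-ZZ^\dagger)(\xi-W^*x)\|^2.$$
Consider the compact set on which $\|x\|=1$ and $\|\xi_k\|\le1$ for all $k$. On this set, the sum of the first two terms is positive wherever the last norm vanishes. Thus $\pi$ is positive on the whole set for large $\tau$. It follows that $\mathcal Z(\pi)\supseteq\mathcal T$, and $r(\mathcal Z(\pi))\le3\delta/c_0$.

It remains to prove the second statement of (b). If $r(\mathcal O)<\gamma/3$ and $\gamma\le1$, then $K=-2I/\gamma$ gives
$$\|A+BK\|\le\sqrt5\,r(\mathcal O)/\gamma<1$$
on $\Sigma(\mathcal O)$. The statement now follows from (a). ∎

## VI. CONTROLLER DESIGN WITHOUT A BOUNDING ELLIPSOID

### A. LMI Conditions

This subsection allows an arbitrary Minkowski sum
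$$\mathcal T=\Big\{\sum_kF_kS_kG_k\ \Big|\ S_k\in\mathbb R^{q_k\times r_k},\ \|S_k\|\le1\Big\}.$$
The centers of the summands are absorbed into $Y$, and their shapes into $F_k$ and $G_k$. With $L=KP$, the conditions $P\succ0$ and (1) are equivalent to
$$\mathcal L(\theta):=\begin{bmatrix}P&AP+BL\\(AP+BL)^\top&P\end{bmatrix}\succ0.$$

Introduce a linear map $\mathcal H:\mathbb R^{T\times n}\to\mathbb S^{2n}$ as a decision variable. Let $\mathbf H_k$ be the $q_k\times r_k$ block matrix whose $(i,j)$ block is $\mathcal H(F_ke_ie_j^\top G_k)$. Write $\operatorname{Tr}$ for the sum of the $2n\times2n$ diagonal blocks. Consider
$$
\begin{aligned}
&\mathcal L(\theta)+\mathcal H(Z\theta)=\mathcal L(0)\quad\text{for all }\theta,\\
&\Lambda_k=\begin{bmatrix}\Lambda_k'&\mathbf H_k\\ \mathbf H_k^\top&\Lambda_k''\end{bmatrix}\succeq0\quad\text{for all }k,\\
&\mathcal L(0)-\mathcal H(Y)-\tfrac12\textstyle\sum_k\operatorname{Tr}\Lambda_k\succ0.
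\end{aligned} \tag{16}
$$
The first line consists of $nd$ linear matrix equations. Hence (16) is an LMI system in $P,L,\mathcal H,\Lambda_k',\Lambda_k''$. For the model (3), it has $N$ constraints of size $2n(q+n)$ and one of size $2n$. The number of variables is linear in $N$.

**Theorem 10.** *Let $W^*\in\mathcal T$, let $Z$ have full column rank, and put $\Sigma=\Sigma(\mathcal T)$.*

*(a) If (16) holds, then $P\succ0$ and $K=LP^{-1}$ satisfy (1) on $\Sigma$.*

*(b) If some $P\succ0$ and $K$ satisfy (1) on $\Sigma+n(\Sigma-\Sigma)$, then (16) is feasible with this $P$ and $L=KP$.*

The enlargement in (b) is proportional to the exact consistent set, so it vanishes as that set shrinks.

*Proof.* (a) Let $Y-Z\theta=\sum_kF_kS_kG_k$ with $\|S_k\|\le1$. The matrix $M=\begin{bmatrix}I&S_k\\S_k^\top&I\end{bmatrix}$ is positive semidefinite. Writing it as a sum of positive semidefinite rank-one matrices shows that
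$$0\preceq\sum_{i,j}M_{ij}(\Lambda_k)_{ij}=\operatorname{Tr}\Lambda_k+2\mathcal H(F_kS_kG_k).$$
Therefore $\mathcal L(\theta)=\mathcal L(0)-\mathcal H(Y)+\mathcal H(Y-Z\theta)\succ0$.

(b) Let $\theta_0$ maximize $\log\det\mathcal L$ over the compact convex set $\Sigma$, and put
$$M(\theta)=\mathcal L(\theta_0)^{-1/2}\mathcal L(\theta)\mathcal L(\theta_0)^{-1/2}.$$
First-order optimality gives $\operatorname{tr}M(\theta)\le2n$ on $\Sigma$. For a unit vector $v\in\mathbb R^{2n}$, define the affine function
$$\varphi_v(\theta)=(n+1)v^\top M(\theta)v-\tfrac12\operatorname{tr}M(\theta).$$
For $\theta\in\Sigma$, the hypothesis gives
$$\varphi_v(\theta)\ge v^\top M\big(\theta+n(\theta-\theta_0)\big)v>0.$$

For uniform $v$, the fourth moments of the sphere give
$$\mathbb E[(v^\top Mv)vv^\top]=\frac{2M+(\operatorname{tr}M)I}{2n(2n+2)}.$$
Hence $M(\theta)=2n\,\mathbb E[\varphi_v(\theta)vv^\top]$. By Carathéodory's theorem, a finitely supported distribution on the sphere has the same moments up to order four. Undoing the congruence, we obtain a finite sum
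$$\mathcal L(\theta)=\sum_j\varphi_j(\theta)v_jv_j^\top,$$
where the $v_j$ span $\mathbb R^{2n}$ and each affine function $\varphi_j$ is positive on $\Sigma$.

Fix $j$. The set of $\Gamma$ with $Z^\top\Gamma=-\nabla\varphi_j$ is nonempty. The supremum of $\varphi_j(0)+\langle\Gamma,W-Y\rangle$ over this set equals $\varphi_j(\theta)$ if $W=Y-Z\theta$. It is $+\infty$ if $W$ has no such representation. Its minimum over the compact convex set $\mathcal T$ is therefore positive. By the minimax theorem, there are $\Gamma_j$ and $\beta_j$ with
$$\varphi_j(\theta)=\beta_j+\langle\Gamma_j,Y-Z\theta\rangle,\qquad\beta_j>\sum_k\|M_{jk}\|_*,$$
where $M_{jk}=F_k^\top\Gamma_jG_k^\top$. Set
$$\mathcal H(W)=\sum_j\langle\Gamma_j,W\rangle v_jv_j^\top,$$
$$\Lambda_k=\sum_j\begin{bmatrix}(M_{jk}M_{jk}^\top)^{1/2}&M_{jk}\\M_{jk}^\top&(M_{jk}^\top M_{jk})^{1/2}\end{bmatrix}\otimes v_jv_j^\top.$$
The first two lines of (16) hold by construction. The matrix in the third line is
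$$\sum_j\Big(\beta_j-\sum_k\|M_{jk}\|_*\Big)v_jv_j^\top\succ0.\qquad∎$$

### B. Required Data Length

For every stabilizable plant, there is $\mu>0$ such that one pair $(P,K)$ satisfies (1) whenever $\|\theta-\theta^*\|\le\mu$.

**Corollary 11.** *Consider the model (3) with $\mathcal W=\mathcal B$ and a stabilizable plant with margin $\mu$.*

*(a) In every rich experiment, with any input bound, (16) is eventually feasible.*

*(b) Under Assumption 3, (16) is feasible with probability at least $1-\eta$ if $N\ge C(1+1/\mu)$. The constant $C$ is polynomial in $q,n,m,b,\bar z,1/\sigma$, and $\log(1/\eta)$.*

*Proof.* By Theorem 10, it suffices that $(2n+1)r(\mathcal T)\le\mu$. A finite radius also implies the rank condition.

For (a), fix $D\ne0$. Some admissible pair $(Z_k,W_k^*)$ satisfies $\|W_k^*+Z_kD\|>1$. This is an open condition, so it occurs in a rich experiment. The consistent sets are thus nested, eventually compact, and have intersection $\{\theta^*\}$. Hence $r(\mathcal T)\to0$.

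For (b), use (10) and (13) with $\delta=\min\{1/2,\,c_0\mu/(2n+1)\}$ and $p\ge\delta$. ∎

For the plants in Theorem 7(b), we may take $\mu=\gamma/3$. The LMIs (16) then need order $1/\gamma$ blocks, which is the same order as exact informativity.

## VII. CONCLUSION

Under block-wise process noise bounds, enclosing the Minkowski sum in one matrix ellipsoid causes a loss that no choice of ellipsoid removes. With small inputs, more than $q$ unstable modes prevent quadratic stabilization at every data length. Under Assumption 3, convergence occurs only for $q\ge n$, and its optimal exponent is $1/(n(n+1))$. The LMIs (16) retain the exponent $1$ of the exact noise set. We have not treated measurement noise, closed the logarithmic gap for nonconvex QMIs, or shown that the factor $n$ in Theorem 10 is optimal.

## APPENDIX

**Proposition A.** *Let $S$ be uniform on the $q\times n$ unit ball $\mathcal B$, and let $0<\delta\le1/2$. The constants implied by $\asymp$ depend only on $q$ and $n$.*

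*(a) $\delta\le\mathbb P(\|S\|\ge1-\delta)\le qn\delta$.*

*(b) For a unit vector $x$, $\mathbb P(\|Sx\|\ge1-\delta)\asymp\delta^{(n+1)/2}$.*

*(c) If $q\ge n$, then $\mathbb P(S^\top S\succeq(1-\delta)^2I)\asymp\delta^{n(n+1)/2}$.*

*Proof.* (a) The probability equals $1-(1-\delta)^{qn}$.

(b) By invariance, take $x=e_1$ and write $S=[w\ \ S']$. Given $w$, the constraint on $S'$ is $S'S'^\top\preceq I-ww^\top$. The volume of this set is proportional to
$$\det(I-ww^\top)^{(n-1)/2}=(1-\|w\|^2)^{(n-1)/2}.$$
Integrating over $1-\delta\le\|w\|\le1$ gives the claim.

(c) The matrix $M=S^\top S$ has density proportional to $(\det M)^{(q-n-1)/2}$ on $0\prec M\prec I$ [16, Theorem 2.1.14]. On the event in question, this density lies between two positive constants. The event is a translate of $\{0\preceq M\preceq I\}$ scaled by $2\delta-\delta^2$, in a space of dimension $n(n+1)/2$. ∎
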